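# A SHORT PROOF OF EREMIN'S EXACT PENALTY THEOREM IN DISJUNCTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider maximization over the union of an arbitrary family of constraint sets, assuming that the disjunctive Lagrangian has a saddle point. Eremin proved that penalization preserves the optimal value if the penalty weights are at least the multipliers. It also preserves the optimal set if the weights exceed the multipliers by a fixed margin, the index set is convex and compact, and the constraints are jointly continuous. We obtain both statements directly from one chain of inequalities. The argument needs no preliminary optimality theorem, no complementarity relation and no extraction of sequences.

**Keywords:** Disjunctive programming, saddle point, exact penalty function.

## 1. INTRODUCTION

We first fix the notation. Let $\Omega$ be a non-empty set, and let $f:\mathbf R^n\to\mathbf R$ and $F_a:\mathbf R^n\to\mathbf R^{m_a}$, $a\in\Omega$, be arbitrary functions. Vector inequalities and the positive part $z^+$ are taken coordinate-wise, $(\cdot,\cdot)$ is the scalar product, and $\mathbf 1=[1,\dots,1]$. Put

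$$M_a:=\{x\ge0\mid F_a(x)\le0\},\qquad M:=\bigcup_{a\in\Omega}M_a .$$

The *disjunctive programming problem* is

$$\sup\{f(x)\mid x\in M\}. \tag{1.1}$$

For families $u=\{u_a\}$ and $R=\{R_a\}$ of non-negative vectors $u_a,R_a\in\mathbf R^{m_a}$, its *Lagrangian* and *penalty function* are

$$L(x,u):=f(x)-\inf_{a\in\Omega}(u_a,F_a(x)),\qquad P_R(x):=f(x)-\inf_{a\in\Omega}(R_a,F_a^+(x)).$$

The Lagrangian may take the value $+\infty$, whereas $P_R$ is always finite. The *penalized problem* is

$$\sup\{P_R(x)\mid x\ge0\}. \tag{1.2}$$

We write opt for the optimal value of a problem and arg for its set of maximizers. A point $x\ge0$ belongs to $M$ exactly when $F_a^+(x)=0$ for some $a$. In particular,

$$P_R(x)=f(x),\qquad x\in M. \tag{1.3}$$

Exact penalties go back to Eremin [2] and Zangwill [7]; see Burke [1] for their history. For ordinary constraints it is classical that a saddle point yields an exact penalty, see e.g. Truemper [6]. Eremin treated disjunctive problems in [3], and those with infinitely many components in [4]. The principal result of [4], and the subject of this paper, is the equivalence of (1.1) and (1.2) in value and in argument [4, Theorems 4.1 and 4.2]. The duality results in [4, Section 3] are independent of it and are not discussed here.

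The only earlier proof of this equivalence that we know is the one in [4], and it has three stages. First, a saddle point is shown to be feasible, to satisfy complementarity, and to be optimal [4, Theorem 2.1]. These facts then give the equality of values. Finally, the equality of values and a convergent sequence of almost minimizing indices give the equality of optimal sets.

We start instead from the penalized problem, which a saddle point can be seen to solve before anything is known about its feasibility. Two known devices are used. One is the comparison of the penalty function with the Lagrangian, as in [4]. The other is the representation of a penalty function as the extremum of the Lagrangian over the box $0\le u\le R$. Konnov [5, Section 4] uses this representation for ordinary convex programs, together with the optimality of the saddle point and a comparison of two penalty vectors. Our contribution is to combine the two devices so that these further steps become unnecessary.

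The paper contains

1. one inequality satisfied by every saddle point of $L$ (Section 2);
2. the two equivalence theorems, each deduced from that inequality alone (Section 3);
3. remarks on the assumptions, which the proofs do not use (Section 4).

## 2. SADDLE POINTS AND THE PENALTY FUNCTION

A pair $[\bar x,\bar u]\ge0$ is a *saddle point* of $L$ if

$$L(x,\bar u)\le L(\bar x,\bar u)\le L(\bar x,u)\qquad\text{for all }x\ge0,\ u\ge0. \tag{2.1}$$

For $R\ge\bar u$, i.e. $R_a\ge\bar u_a$ for all $a$, put

$$\rho_R(x):=\inf_{a\in\Omega}(R_a-\bar u_a,F_a^+(x))\ \ge0 .$$

**Lemma 2.1.** *Let $[\bar x,\bar u]$ be a saddle point of $L$ and let $R\ge\bar u$. Then*

$$P_R(x)+\rho_R(x)\ \le\ L(x,\bar u)\ \le\ P_R(\bar x)\qquad\text{for all }x\ge0. \tag{2.2}$$

**Proof:** For every $a$,

$$(R_a,F_a^+(x))=(\bar u_a,F_a^+(x))+(R_a-\bar u_a,F_a^+(x))\ge(\bar u_a,F_a(x))+\rho_R(x).$$

Taking the infimum over $a$ gives the left inequality.

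Let $\hat u_a$ be $R_a$ with zeros put in the coordinates where $F_a(\bar x)$ is negative. Then $(\hat u_a,F_a(\bar x))=(R_a,F_a^+(\bar x))$, so (2.1) gives $L(x,\bar u)\le L(\bar x,\hat u)=P_R(\bar x)$. ❑

## 3. EXACTNESS OF THE PENALTY FUNCTION

The first theorem contains [4, Theorem 4.1].

**Theorem 3.1.** *Let $[\bar x,\bar u]$ be a saddle point of $L$ and let $R\ge\bar u$. Then $\bar x$ solves both (1.1) and (1.2), and*

$$\operatorname{opt}(1.1)=\operatorname{opt}(1.2).$$

**Proof:** Inequality (2.2) at $x=\bar x$ gives $\rho_S(\bar x)=0$ for every family $S\ge\bar u$. Hence one of the vectors $z_a:=F_a^+(\bar x)$ is zero, for otherwise $S_a=\bar u_a+z_a/(z_a,z_a)$ would give $\rho_S(\bar x)=1$. So $\bar x\in M$. By (2.2), $\bar x$ maximizes $P_R$ over $x\ge0$. By (1.3), it therefore maximizes $f$ over $M$, with the same value. ❑

The second theorem is [4, Theorem 4.2]. It uses the following assumption:

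$$\Omega\subset\mathbf R^k\text{ is compact},\qquad m_a=m\text{ for all }a,\qquad [a,x]\mapsto F_a(x)\text{ is continuous}. \tag{3.1}$$

This is condition (4.3) of [4] without the convexity of $\Omega$, which is not needed.

**Theorem 3.2.** *Let $[\bar x,\bar u]$ be a saddle point of $L$, let (3.1) hold, and let $R_a\ge\bar u_a+\delta\mathbf 1$ for some $\delta>0$ and all $a$. Then*

$$\arg(1.1)=\arg(1.2).$$

**Proof:** By (2.2), $\bar x\in\arg(1.2)$, and every $x\in\arg(1.2)$ satisfies

$$0=\rho_R(x)\ge\delta\min_{a\in\Omega}(\mathbf 1,F_a^+(x)),$$

where the minimum is attained by (3.1). Hence $F_a^+(x)=0$ for some $a$, i.e. $x\in M$. Thus $P_R$ attains its maximum, and does so only on $M$. Since $P_R=f$ on $M$, its maximizers are exactly those of $f$ over $M$. ❑

**Remark 3.1.** The last proof does not use Theorem 3.1. The feasibility of $\bar x$ needs no separate argument there, because $\bar x$ is one of the maximizers of $P_R$.

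**Remark 3.2.** The saddle point theorem [4, Theorem 2.1], on which the original proof rests, is now a consequence. Theorem 3.1 with $R=\bar u$ gives $\bar x\in\arg(1.1)$. Then (2.2) at $x=\bar x$ gives $L(\bar x,\bar u)=P_R(\bar x)=f(\bar x)$, which is the complementarity relation $\inf_a(\bar u_a,F_a(\bar x))=0$.

## 4. ABOUT THE ASSUMPTIONS

**Remark 4.1.** The proof of Theorem 3.2 shows exactly which margins suffice. Drop (3.1), assume $M\ne\emptyset$, and fix a family $e=\{e_a\ge0\}$. Then $\arg(1.1)=\arg(1.2)$ holds for every $f$, every saddle point $[\bar x,\bar u]$ and every $R\ge\bar u+e$ if and only if

$$\inf_{a\in\Omega}(e_a,F_a^+(x))>0\qquad\text{for all }x\ge0,\ x\notin M. \tag{4.1}$$

Indeed, under (4.1) the equality $\rho_R(x)=0$ forces $x\in M$, and the proof applies unchanged. Conversely, take $f\equiv0$, $\bar u=0$, any $\bar x\in M$, and $R=e$. Then (2.1) holds, and $\arg(1.1)=M$. The set $\arg(1.2)$ consists of the points $x\ge0$ at which the infimum in (4.1) vanishes, so equality of the two sets gives (4.1).

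**Remark 4.2.** In [4] the union $M$ is identified with the solution set of

$$\inf_{a\in\Omega}\max_i F_{a,i}(x)\le0,\qquad x\ge0, \tag{4.2}$$

where $F_{a,i}$ are the coordinates of $F_a$. The two sets agree under (3.1), since the infimum is then attained. Whenever they agree, (4.1) holds for $e_a=\delta\mathbf 1$, because $(\mathbf 1,z^+)\ge\max_i z_i$. So this agreement alone can replace (3.1) in Theorem 3.2.

In general the sets differ. Take $n=1$, $\Omega=\{1,2,\dots\}$, $f(x)=x$, $F_a(x)=x/a$, $\bar x=0$ and $\bar u_a=a$. This is a saddle point, since $L(x,\bar u)=0=L(0,u)$. Here $M=\{0\}$, while every $x\ge0$ satisfies (4.2). For $R_a=a+\delta$ one has $P_R(x)=0$ for all $x\ge0$. Hence (3.1) cannot simply be deleted from Theorem 3.2. The example also shows that the feasible set in Theorem 3.1 must be understood as the union, as it is in the proofs of [4].

**Remark 4.3.** Section 2 of [4] also admits as optimal any limit of solutions of the subproblems $\sup\{f(x)\mid x\in M_a\}$ at which $f$ equals $\operatorname{opt}(1.1)$. Under (3.1) the set $M$ is closed, being the projection of a closed subset of $\Omega\times\mathbf R^n$ along the compact factor. Such limits are therefore feasible. Conversely, every maximizer of $f$ over $M$ solves one of the subproblems. Thus Theorem 3.2 holds for either definition of the optimal set.

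**Remark 4.4.** Theorem 3.2 does not carry over unchanged to the conjunctive problem, in which $M$ is replaced by $\bigcap_a M_a$ and $\inf_a$ by $\sup_a$ in $L$ and $P_R$. That analog is stated without proof in [4, Theorem 4.3, part 2], and it needs a further assumption. Take $\Omega=[0,1]$, $f(x)=x$, $F_a(x)=ax$, $\bar x=0$, $\bar u_0=0$, and $\bar u_a=1/a-1$ for $a>0$. For $x\ge0$ one has $\sup_a\bar u_aF_a(x)=x$, so $[\bar x,\bar u]$ is a saddle point of the conjunctive Lagrangian. For $R_a=\bar u_a+1$ one also has $\sup_aR_aF_a^+(x)=x$. Thus every $x\ge0$ solves the penalized problem, although only $x=0$ is feasible.
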